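\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newenvironment{algbox}{\begin{mdframed}\begin{algorithm}}{\end{algorithm}\end{mdframed}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\row}[1]{\lVert#1\rVert_{2\to\infty}}
\newcommand{\rc}[1]{\lVert#1\rVert_{\mathrm{rc}}}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{When Is Differentially Private PCA via Matrix Coherence Tight?}
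\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
D'Orsi and Novikov showed that the span of the top $r$ singular vectors of an $n\times n$ matrix with rank-$r$ coherence $\mu$ and spectral gap $\gamma$ can be estimated privately with error about $\sqrt{r\mu}/(\eps\gamma)$. We determine how far this can be improved. When adjacent matrices differ by at most $1$ in one entry, the optimal error is, up to logarithmic factors,
\[
\min\Big\{1,\ \frac{\sqrt{r\mu}}{\eps\gamma},\ \frac{\sigma_{r+1}}{\sqrt\eps\,\gamma}\Big\}
\]
as long as $r\mu\le \eps n/\mathrm{polylog}(n/\delta)$. The last term disappears once $r\mu\ge5\eps n$. The lower bound hides random signs along the edges of a Ramanujan graph. The algorithm that attains the last term stays private when an entry changes by an \emph{arbitrary} amount. It approximates the whole matrix with spectral error $\tilde O(\sigma_{r+1}/\sqrt\eps)$, which does not grow with the rank or the coherence.

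Under the more general adjacency of d'Orsi and Novikov the answer is different. In a wide range of parameters their bound is optimal up to a constant factor, including its dependence on $\delta$, even for matrices of rank $r$. We also give a negative answer to their question about joint coherence.
\end{abstract}

\tableofcontents

\section{Introduction}

Given a matrix $M\in\R^{n\times n}$ with sensitive entries, we would like to publish the span of its $r$ leading left singular vectors under $(\eps,\delta)$-differential privacy \cite{DMNS06}. Without assumptions on $M$, the error must grow polynomially with $n$ \cite{HR13,DTTZ14}. A line of work started by Hardt and Roth \cite{HR12,HR13,HP14,BDWY16,dN25} showed that the dimension can be replaced by the \emph{coherence} of $M$, which is small when the singular vectors are spread over many coordinates.

\begin{definition}[Coherence \cite{CR09}]
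Let $U_{(r)},V_{(r)}\in\R^{n\times r}$ contain the top $r$ left and right singular vectors of $M$, and let $\row{\cdot}$ denote the largest Euclidean norm of a row. The rank-$r$ coherence of $M$ is
\[
\mu_r(M):=\tfrac nr\max\big\{\row{U_{(r)}}^2,\ \row{V_{(r)}}^2\big\}\in[1,n/r].
\]
\end{definition}

We consider two notions of adjacency. The first, with $\Delta=1$, is the one used in \cite{HR13,HP14}. The second was introduced by d'Orsi and Novikov \cite{dN25}.

\begin{definition}[Adjacency]\label{def:adj}
Let $E=M'-M$. The matrices $M,M'$ are \emph{$\Delta$-entry adjacent}, for $\Delta\in(0,\infty]$, if $E$ has at most one nonzero entry, of absolute value at most $\Delta$. They are \emph{$\Delta$-Gram adjacent} if $\norm{EE^\top}_1\le\Delta^2$ and $\norm{E^\top E}_1\le\Delta^2$, where $\norm\cdot_1$ is the sum of the absolute values of all entries.\footnote{\cite{dN25} work with symmetric matrices, for which the two conditions coincide. In general, the two conditions make the symmetrizations of $M,M'$ $\sqrt2\Delta$-adjacent in their sense.}
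\end{definition}

Entry adjacent matrices are Gram adjacent, so privacy under Gram adjacency is the stronger requirement. The following guarantee holds under both.

\begin{theorem}[{\cite[Theorems 1.5 and 5.1]{dN25}}]\label{thm:dn}
There is an efficient algorithm, $(\eps,\delta)$-differentially private under $\Delta$-Gram adjacency, that given $M\in\R^{n\times n}$ and $r$ outputs a rank-$r$ projector $\hat P$ satisfying, with probability $0.99$,
\[
\norm{(I-\hat P)U_{(r)}}\le O\Big(\frac{\Delta\sqrt{r\mu_r(M)+\log(1/\delta)}}{\sigma_r-\sigma_{r+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\eps}\Big).
\]
\end{theorem}

This result leaves three questions open. First, it comes without a lower bound. The lower bound of Hardt and Roth \cite{HR13} is for $r=1$, and the recent coherence-dependent lower bounds of Le, Nguyen, Ene and Nguyen \cite{LNEN26} are for algorithms that protect entire rows. Second, the bound is the same for both notions of adjacency, and it is not clear whether their optimal errors agree. Finally, \cite{dN25} asks whether a weaker notion of coherence, which exploits the lack of correlation between left and right singular vectors, would suffice. In this work we answer all three questions.

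\subsection{Main result}

The answer depends on a parameter that Theorem~\ref{thm:dn} uses only through the gap, namely the size of $\sigma_{r+1}$. Let
\[
\cM(r,\mu,\gamma,s):=\{M\in\R^{n\times n}:\ \mu_r(M)\le\mu,\ \ \sigma_r-\sigma_{r+1}\ge\gamma,\ \ \sigma_{r+1}\le s\}.
\]
An algorithm \emph{has error $\alpha$} on a set of matrices if, for each $M$ in the set, with probability $0.99$ it returns a rank-$r$ projector $\hat P$ with $\norm{(I-\hat P)U_{(r)}}\le\alpha$. Privacy is required on all inputs. Throughout, $n\ge2$, $0<\eps\le1$, $0<\delta\le\eps/100$, $\gamma>0$, $s\ge0$, and $c>0$ is a small absolute constant.

\begin{theorem}[Lower bound under entry adjacency]\label{thm:lower}
Let $10\le\mu\le n/r$ and $\Delta\in(0,\infty]$. Every algorithm that is $(\eps,\delta)$-differentially private under $\Delta$-entry adjacency has error at least
\begin{equation}\label{eq:rate}
c\cdot\min\Big\{1,\ \frac{\Delta\sqrt{r\mu}}{\eps\gamma},\ \frac{s}{\sqrt\eps\,\gamma}\Big\}
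\end{equation}
on $\cM(r,\mu,\gamma,s)$. If $r\mu\ge5\eps n$, the bound holds without the third term, even for $s=0$.
\end{theorem}

The second term matches Theorem~\ref{thm:dn}. The third term involves neither $r$, $\mu$ nor $\Delta$, and it vanishes on matrices of rank $r$. Nevertheless, it can be attained.

\begin{theorem}[Private estimation with multiplicative error]\label{thm:upper}
Call $r$ \emph{admissible} for $M$ if $r\mu_r(M)\le c\,\eps n/(\log(1/\delta)\log^5n)$. There are two algorithms, both $(\eps,\delta)$-differentially private under $\infty$-entry adjacency, with the following guarantees.
\begin{enumerate}
\item[(i)] The first is efficient and takes $M$ and a public number $\rho_0>0$. If $\norm M\le\rho_0$, then with probability $0.99$ its output satisfies, for every admissible $r$,
\[
\norm{M-\hat M}\le O\Big(\sigma_{r+1}\sqrt{\frac{\log(1/\delta)}\eps}\,\log^3n\Big)+\frac{\rho_0}{n^{10}}.
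\]
\item[(ii)] The second need not be efficient and takes $M$ and a public number $s$. If $\sigma_{r+1}\le s$ for some admissible $r$, then $\norm{M-\hat M}\le O\big(s\sqrt{\log(1/\delta)/\eps}\,\log^3n\big)$ with probability $0.99$.
\end{enumerate}
\end{theorem}

By Wedin's theorem (Fact~\ref{fact:wedin}), the top singular space of $\hat M$ has error at most $2\norm{M-\hat M}/\gamma$. Choosing the better of Theorems~\ref{thm:dn} and~\ref{thm:upper}(ii) gives the optimal rate.

\begin{corollary}[Optimal error]\label{cor:rate}
Let $10\le\mu\le n/r$. Up to factors polynomial in $\log(n/\delta)$, the optimal error on $\cM(r,\mu,\gamma,s)$ under $\Delta$-entry adjacency is \eqref{eq:rate} if $r\mu\le c\,\eps n/(\log(1/\delta)\log^5n)$. It is $\min\{1,\Delta\sqrt{r\mu}/(\eps\gamma)\}$ if $r\mu\ge5\eps n$.
\end{corollary}

Thus, ignoring logarithms, Theorem~\ref{thm:dn} is optimal when $\sigma_{r+1}\gtrsim\Delta\sqrt{r\mu/\eps}$ or $r\mu\gtrsim\eps n$. Otherwise it can be polynomially far from optimal. For example, let $\Delta=\eps=\sigma_{r+1}=1$, $\delta=1/n^2$, $r=n^{0.9}$ and $\mu=O(1)$. Theorem~\ref{thm:dn} needs a gap of $n^{0.45}$ to be nontrivial, while a polylogarithmic gap suffices.

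Theorem~\ref{thm:upper} has two further consequences. First, its error does not depend on the range of an entry, whereas the bounds in \cite{HR13,HP14,dN25} are proportional to $\Delta$. Second, taking $s=0$ shows that an incoherent matrix of rank $r$ can be published \emph{exactly}. Entry adjacency therefore offers no protection on such data, which is a reason to prefer Gram adjacency.

The closest earlier results of this kind are those of Singhal and Steinke \cite{SS21} and Tsfadia \cite{Tsf24}. They protect whole rows, and recover the subspace shared by the rows with an error that vanishes with the tail of the spectrum. They do not approximate the matrix itself, which is impossible in their model.

\subsection{Tightness under Gram adjacency}

Under Gram adjacency a small tail does not help.

\begin{theorem}[Lower bound under Gram adjacency]\label{thm:gram}
Let $10\le\mu\le n/r$, $\Delta<\infty$ and $t_0:=\min\{\log(\eps/\delta),\,n/(r\mu)\}$. Every algorithm that is $(\eps,\delta)$-differentially private under $\Delta$-Gram adjacency has error at least
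\[
c\cdot\min\Big\{1,\ \frac{\Delta\sqrt{r\mu\,t_0}}{\eps\gamma}\Big\}
\]
on $\cM(r,\mu,\gamma,0)$.
\end{theorem}

If $\delta\le\eps^2$ and $\log(1/\delta)\le r\mu\le n/\log(1/\delta)$, this matches Theorem~\ref{thm:dn} up to an absolute constant. In particular, on incoherent matrices of rank $r$, the optimal error is that of Theorem~\ref{thm:dn} under one notion of adjacency and zero under the other.

\subsection{Joint coherence}

Cand\`es and Recht \cite{CR09} also consider the largest entry of $U_{(r)}V_{(r)}^\top$. We normalize it as
\[
\nu_r(M):=\tfrac nr\norm{U_{(r)}V_{(r)}^\top}_{\max},
\]
so that $1/\sqrt r\le\nu_r\le\mu_r$. For independent random singular vectors, $\nu_r=\tilde O(1/\sqrt r)$. We read the question in \cite[Section 3]{dN25} as asking whether $\mu_r$ can be replaced by $\nu_r$ in Theorem~\ref{thm:dn}. It cannot, even under entry adjacency.

\begin{theorem}\label{thm:joint}
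In the setting of Theorem~\ref{thm:lower}, let $\Delta<\infty$, $s\ge\Delta\sqrt{r\mu/\eps}$ and $\gamma\ge n\Delta\sqrt{r\mu}/\eps$. Then the lower bound $c\Delta\sqrt{r\mu}/(\eps\gamma)$ holds already on the matrices in $\cM(r,\mu,\gamma,s)$ with $r\nu_r(M)\le3\sqrt{r\mu}$.
\end{theorem}

So the error must scale as $r\nu_r$ rather than $\sqrt{r\nu_r}$. This is the right dependence: the rows and columns of $U_{(r)}V_{(r)}^\top$ have the same norms as the rows of $U_{(r)}$ and $V_{(r)}$, so $\sqrt{r\mu_r}\le r\nu_r$ always holds.

\subsection{Organization}

Section~\ref{sec:tech} describes the main ideas, Section~\ref{sec:future} lists open problems, and Section~\ref{sec:prelim} fixes notation. We prove Theorems~\ref{thm:lower}, \ref{thm:gram} and~\ref{thm:joint} in Section~\ref{sec:lower}, and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. The appendices contain one deferred proof and the known results that we use.

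\section{Techniques}\label{sec:tech}

\paragraph{Why the tail matters.}
The difference of two incoherent low-rank matrices cannot be sparse. This principle underlies robust PCA \cite{CSPW11}. It means that two such matrices are many entry changes apart, however close they are in norm, so a private algorithm may tell them apart. A hard instance must therefore use the tail of the spectrum to disguise a low-rank change as a sparse one.

\paragraph{The hard instances.}
As in \cite{HR13}, we show that an accurate algorithm would allow reconstruction \cite{DN03} of secret bits. Take $r$ right singular vectors, each constant on its own set of $k\approx n/(r\mu)$ columns. Each of $\Theta(n)$ rows stores $r$ secret signs, one per set. Writing a sign into all $k$ columns keeps the rank equal to $r$, but privacy then does not protect it. We write it into only $d\approx1/\eps$ columns, chosen along a Ramanujan graph \cite{MSS18}.

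If the written entries have size $\tau$, the low-rank part moves by $\tau d\sqrt{r\mu}$, while the tail has norm only $\tau\sqrt{dr\mu}$. The ratio $\sqrt d$ gives the third term of \eqref{eq:rate}, and the constraint $\tau\le\Delta$ gives the second. We must also bound the coherence of the perturbed matrix, even when its singular space has turned by a constant angle. We do so by grouping rows with the same pattern and bounding the singular vectors block by block.

For Theorem~\ref{thm:gram} we change about $\log(1/\delta)$ signs at once and use a packing argument in the style of \cite{HT10}. The analogous factor $\sqrt{\log(1/\delta)}$ for one-way marginals is due to \cite{SU16}.

\paragraph{Matching the lower bound.}
Suppose we know a matrix $Z$ such that the rows and columns of $M-Z$ have norm at most $\rho$. Consider the entries of $M-Z$ of size about $\tau$. They form a matrix with sensitivity $O(\tau)$ and absolute row sums $O(\rho^2/\tau)$. We release it with spectral error proportional to the geometric mean of these two quantities, in which $\tau$ cancels. Summing over scales gives an estimate of $M$ with error $\tilde O(\rho/\sqrt\eps)$.

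For a single scale we adapt the private mirror descent of Eli\'a\v s, Kapralov, Kulkarni and Lee \cite{EKKL20}, which samples from the optimizer of a log-determinant program. This method and its privacy analysis were developed for cut queries, in that paper and in \cite{FLP26,EKK26,LM26}. We need a spectral bound, and those of \cite{FLP26} depend polynomially on $n$. We obtain one by bounding the regret of each row and column separately.

The error $\tilde O(\rho/\sqrt\eps)$ is larger than $\rho$, but it is measured in a stronger norm. An incoherent projector with diagonal at most $\ell$ turns spectral error $\alpha$ into row error $\alpha\sqrt\ell$. For $\ell$ slightly below $\eps$ this lets us halve $\rho$, and we can continue until $\rho\approx\sigma_{r+1}$. Shrinking a confidence region in rounds is familiar from private mean estimation \cite{BDKU20}. We decide when to stop by Lepski's rule \cite{Lep91}, so the algorithm needs to know neither $r$ nor $\sigma_{r+1}$.

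\section{Future work}\label{sec:future}

Corollary~\ref{cor:rate} leaves open a polylogarithmic window of values of $r\mu$ around $\eps n$. We also do not know whether the factors of $\log n$ in Theorem~\ref{thm:upper} are necessary; Theorem~\ref{thm:dn} has none.

Our hard instances are not symmetric. Symmetrizing them doubles $n$ and $r$ and gives indefinite matrices. It would be interesting to determine the optimal rate for positive semidefinite inputs.

\section{Preliminaries}\label{sec:prelim}

We write $\norm A$, $\fro A$ and $\norm A_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry of $A$. We set $\rc A:=\max\{\row A,\row{A^\top}\}$ and often use $\row{AB}\le\row A\norm B$. The symmetrization of $A$ is $\mathcal S(A):=\big(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\big)$, whose largest eigenvalue is $\norm A$. The notation $\tilde O$ hides factors polynomial in $\log(n/\delta)$. As in \cite{dN25} we disregard bit complexity, and we treat convex programs as exactly solvable.

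\begin{definition}[Flat matrix]
A matrix is \emph{$\ell$-flat} if the orthogonal projectors onto its column space and its row space have all diagonal entries at most $\ell$. Equivalently, their rows have norm at most $\sqrt\ell$.
\end{definition}

The best rank-$r$ approximation of $M$ is $(r\mu_r(M)/n)$-flat and lies at spectral distance $\sigma_{r+1}$ from $M$.

\paragraph{Differential privacy.}
Let $q:=1+2\log(1/\delta)/\eps$. The \emph{cost} of an algorithm is the supremum, over inputs that differ in one entry, of the R\'enyi divergence $D_q$ between its output distributions. Costs add under adaptive composition, and cost at most $1/q$ implies $(\eps,\delta)$-differential privacy (Fact~\ref{fact:rdp}).

\section{Lower bounds for differentially private subspace estimation}\label{sec:lower}

All three lower bounds use one family of matrices. We first describe it, and then show that an accurate algorithm recovers most of the signs hidden in it.

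\subsection{The hard instances}

Let $k:=\lceil4n/(r\mu)\rceil$ and $m:=\lfloor n/(2k)\rfloor$. Since $10\le\mu\le n/r$,
\[
k\le5n/(r\mu),\qquad m\ge r,\qquad m\ge r\mu/20 .
\]
Fix $H_0\in\R^{m\times r}$ with orthonormal columns and $\norm{H_0}_{\max}\le\sqrt{2/m}$, for instance $r$ columns of the discrete cosine transform.

The secret is $X=(X_1,\dots,X_k)$, with blocks $X_a\in\{\pm1\}^{m\times r}$. Call $X_a$ \emph{regular} if $\norm{X_a}\le K\sqrt m$. Here $K\ge1$ is an absolute constant such that a uniformly random block is regular with probability at least $0.99$ (Fact~\ref{fact:prob}). Define the $2m\times r$ matrices
\[
H:=\begin{pmatrix}H_0\\0\end{pmatrix},\qquad Z_a:=\begin{pmatrix}0\\X_a/\sqrt m\end{pmatrix}\ \text{ if $X_a$ is regular},\qquad Z_a:=0\ \text{ otherwise}.
\]
Let $A\in\R^{k\times k}$ be doubly stochastic, let $\kappa:=\norm{A-\mathbf 1\mathbf 1^\top/k}\le1$, and let $0<\eta\le1/(100K^2)$. The matrix $M_X$ consists of the blocks
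\[
(M_X)_{ab}:=2\gamma\,\big(H/k+\eta A_{ab}Z_a\big),\qquad a,b\in[k],
\]
padded with zeros to size $n\times n$.

Let $W_0,V_0,Z\in\R^{n\times r}$ be obtained by stacking, respectively, $k$ copies of $H$, $k$ copies of $I_r$, and $Z_1,\dots,Z_k$, then dividing by $\sqrt k$ and padding with zeros. Then $W_0$ and $V_0$ have orthonormal columns, $W_0^\top Z=0$, and $\norm Z\le K$. Put $\bar M:=M_X/(2\gamma)$. Up to padding, $\bar M-W_0V_0^\top=\eta\diag(Z_1,\dots,Z_k)(A\otimes I_r)$, so
\begin{equation}\label{eq:close}
\norm{\bar M-W_0V_0^\top}\le K\eta .
\end{equation}

\begin{lemma}\label{lem:inst}
For every $X$ we have $M_X\in\cM(r,\mu,\gamma,\,2\gamma K\eta\kappa)$. Moreover, the projector $P$ onto the top $r$ left singular vectors of $M_X$ satisfies $\norm{(P-I)W_0-\eta Z}\le0.03\,\eta$.
\end{lemma}

\begin{proof}
\emph{Singular values.} Let $W:=W_0+\eta Z$. Then $\bar M=WV_0^\top+N$, where
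\[
N=\eta\diag(Z_1,\dots,Z_k)\big((A-\mathbf 1\mathbf 1^\top/k)\otimes I_r\big).
\]
We have $\norm N\le K\eta\kappa$, so $\sigma_{r+1}(\bar M)\le K\eta\kappa\le1/2$. Since $NV_0=0$, we have $\bar M\bar M^\top=WW^\top+NN^\top$. Together with $W^\top W\succeq I_r$ this gives $\sigma_r(\bar M)\ge1$. Hence the gap of $M_X$ is at least $\gamma$.

\emph{Coherence.} Let $U,\Sigma,V$ be the top $r$ singular vectors and values of $\bar M$. Split $U$ into blocks $U_a\in\R^{2m\times r}$ and $V$ into blocks $V_b\in\R^{r\times r}$; the padding rows are zero. Let $w$ be the largest spectral norm among these $2k$ blocks. The identities $U\Sigma=\bar MV$ and $V\Sigma=\bar M^\top U$ read
\[
U_a\Sigma=\frac{HV_0^\top V}{\sqrt k}+\eta Z_a\sum_bA_{ab}V_b,\qquad
V_b\Sigma=\frac{W_0^\top U}{\sqrt k}+\eta\sum_aA_{ab}Z_a^\top U_a .
\]
As $\Sigma\succeq I_r$ and $A$ is doubly stochastic, $w\le1/\sqrt k+K\eta w$. Hence $w\le2/\sqrt k$, and $\mu_r(M_X)\le4n/(rk)\le\mu$.

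\emph{The projector.} Write $(P-I)W_0-\eta Z=(P-I)W-\eta PZ$. Since $W^\top W_0=I_r$,
\[
\norm{(I-P)W}\le\norm{(I-P)WW^\top}\le\norm{(I-P)\bar M\bar M^\top}+\norm N^2\le2K^2\eta^2 .
\]
Next, $U^\top Z=\Sigma^{-1}V^\top\bar M^\top Z$ and $W_0^\top Z=0$. By \eqref{eq:close}, $\norm{PZ}\le\norm{(\bar M-W_0V_0^\top)^\top Z}\le K^2\eta$. The total is at most $3K^2\eta^2\le0.03\,\eta$.
\end{proof}

\subsection{Reconstruction}

From now on $X$ is uniformly random. Given the output $\hat P$ of an algorithm on $M_X$, we guess each of the $kmr$ bits of $X$ by the sign of the corresponding entry of $\hat Z:=(\hat P-I)W_0/\eta$. This rule depends on $X$ only through $\hat P$.

\begin{lemma}\label{lem:recon}
If the algorithm has error $\eta/20$ on the matrices $M_X$, then the expected fraction of wrong guesses is at most $0.03$.
\end{lemma}

\begin{proof}
Suppose the algorithm succeeds. Then $\norm{\hat P-P}\le\eta/20$ by Fact~\ref{fact:wedin}, so $\norm{\hat Z-Z}\le0.1$ by Lemma~\ref{lem:inst}. Hence $\fro{\hat Z-Z}^2\le r/100$. Each wrong guess in a regular block contributes at least $1/(km)$ to this sum, so there are at most $kmr/100$ of them. Irregular blocks and failure of the algorithm each add at most $0.01$ to the expected fraction.
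\end{proof}

Call a bit \emph{free} if its block is regular for both values of the bit. This depends only on the other bits of the block, and it holds with probability at least $0.98$.

\begin{lemma}\label{lem:bit}
Suppose the algorithm is $(\eps,\delta)$-differentially private, and that flipping a free bit changes $M_X$ by at most $2/\eps$ steps between adjacent matrices. Then every bit is guessed wrongly with probability more than $0.1$.
\end{lemma}

\begin{proof}
Condition on the other bits and suppose the bit is free. Let $p_+,p_-$ be the error probabilities given its two values. By group privacy (Fact~\ref{fact:group}), $1-p_\pm\le e^2p_\mp+0.07$. Hence $(p_++p_-)/2\ge0.93/(1+e^2)>0.11$, and $0.98\cdot0.11>0.1$.
\end{proof}

\subsection{Entry adjacency}

Let $c_0:=1/(2000K^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta$ be $c_0$ times the minimum in \eqref{eq:rate}; we may assume $\eta>0$. Let $d:=\lfloor1/\eps\rfloor$. By Fact~\ref{fact:mss} we can choose $A$ to be an average of $d$ permutation matrices with $\kappa\le2/\sqrt d\le3\sqrt\eps$. Then $2\gamma K\eta\kappa\le s$, so every $M_X$ lies in $\cM(r,\mu,\gamma,s)$ by Lemma~\ref{lem:inst}.

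Flipping a free bit changes $M_X$ by a sum of $d$ matrices, one for each permutation. Each has a single nonzero entry, of absolute value $4\gamma\eta/(d\sqrt m)$. The number of $\Delta$-entry steps needed is therefore at most
\[
d+\frac{4\gamma\eta}{\Delta\sqrt m}\le\frac1\eps+\frac{4\sqrt{20}\,c_0}\eps\le\frac2\eps .
\]
By Lemmas~\ref{lem:recon} and~\ref{lem:bit}, no private algorithm has error $\eta/20$.

If $r\mu\ge5\eps n$, then $k\le1/\eps$. In this case take $d:=k$ and $A:=\mathbf 1\mathbf 1^\top/k$, the average of the $k$ cyclic shifts, and drop the third term from the definition of $\eta$. Now $\kappa=0$, so $M_X\in\cM(r,\mu,\gamma,0)$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
The assumptions give $\eta=c_0\Delta\sqrt{r\mu}/(\eps\gamma)\le c_0/n$ in the previous proof. It remains to bound $\nu_r(M_X)$. By \eqref{eq:close} and Weyl's inequality, the top $r$ singular values of $\bar M$ are within $K\eta$ of $1$, and the others are at most $K\eta$. Hence $\norm{UV^\top-\bar M}\le K\eta$ and $\norm{UV^\top-W_0V_0^\top}\le2K\eta\le1/n$. Using $n/k\le r\mu/4$ and $m\ge r\mu/20$,
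\[
r\nu_r(M_X)=n\norm{UV^\top}_{\max}\le\frac nk\sqrt{\frac2m}+1\le3\sqrt{r\mu}.\qedhere
\]
\end{proof}

\subsection{Gram adjacency}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $t:=\lfloor t_0\rfloor$ if $t_0\ge64$, and $t:=1$ otherwise. Then $t_0/64\le t\le k$. Take $A:=\mathbf 1\mathbf 1^\top/k$ and $\eta:=c_0\min\{1,\Delta\sqrt{r\mu t}/(\eps\gamma)\}$, so that $M_X\in\cM(r,\mu,\gamma,0)$. By Lemma~\ref{lem:recon}, it suffices to show that the expected fraction of wrong guesses exceeds $0.1$.

Fix a position $(i,j)\in[m]\times[r]$ and $t$ distinct blocks, and let $S$ be the set of the $t$ bits in this position of these blocks. Changing any free bits in $S$ changes $M_X$ by
\[
E=\frac{2\gamma\eta}{k\sqrt m}\,xy^\top,
\]
where $x\in\{0,\pm2\}^n$ has at most $t$ nonzero entries and $y\in\{0,1\}^n$ has $k$. Therefore
\[
\norm{EE^\top}_1\le\frac{16\gamma^2\eta^2t^2}{km},\qquad\norm{E^\top E}_1\le\frac{16\gamma^2\eta^2t}m .
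\]
Since $t\le k$, both are at most $(\Delta t/(100\eps))^2$. Splitting $E$ into $g:=\lceil t/(100\eps)\rceil$ equal parts gives $g$ steps between $\Delta$-Gram adjacent matrices. If $t=1$, then $g\le2/\eps$ and Lemma~\ref{lem:bit} finishes the proof.

Let $t\ge64$. Then $g\eps\le t/32$, and the additive term in group privacy is at most $e^{t/32}\delta/\eps\le e^{-62}$. Which bits of $S$ are free is determined by the bits outside $S$. By Markov's inequality, their number $t'$ is at least $t/2$ with probability at least $0.96$. Condition on all bits except the free bits of $S$, and suppose $t'\ge t/2$.

The free bits are uniformly distributed. By Hoeffding's inequality, a guess independent of them makes at most $t'/4$ errors with probability at most $e^{-t'/8}$. We use group privacy to compare the algorithm with its run on one fixed value of the free bits. The actual guess then makes at most $t'/4$ errors with probability at most
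\[
e^{t/32}e^{-t/16}+e^{-62}<0.14 .
\]
So the expected number of errors in $S$ is at least $0.96\cdot0.86\cdot t/8>0.1\,t$. Every bit lies in equally many sets $S$, so averaging over $S$ completes the proof.
\end{proof}

\section{Differentially private estimation with multiplicative error}\label{sec:upper}

We derive Theorem~\ref{thm:upper} from a more general statement. For a large absolute constant $C$, let
\[
t_1:=\lceil15\log_2n\rceil,\qquad h:=q\sqrt{t_1+1},\qquad\Gamma:=C\sqrt h\log^2n,\qquad\ell:=(24\Gamma)^{-2}.
\]
Thus $\Gamma=\Theta(\sqrt q\log^{9/4}n)$ and $\Gamma\ge\sqrt q$.

\begin{theorem}\label{thm:refine}
There is an efficient algorithm of cost at most $1/q$ that takes $M$, a public matrix $Z_0$ and a public number $\rho_0>0$, with the following guarantee. If $\rc{M-Z_0}\le\rho_0$ and $\norm{M-L}\le s$ for some $\ell$-flat matrix $L$, then with probability $1-n^{-10}$ its output satisfies
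\[
\norm{M-\hat M}\le4\Gamma\max\{24s,\ \rho_0n^{-15}\}.
\]
\end{theorem}

We build the algorithm in three steps, starting from matrices with bounded entries.

\subsection{Matrices with bounded entries}

Let $\Lambda:=C_1\log n$, where $C_1$ is a large absolute constant, as is $C_2$ below. For a symmetric matrix $S$, define
\[
X(S):=\arg\max\{\ip{S,X}+\log\det X:\ X\succ0,\ X_{ii}=1\text{ for all }i\}.
\]
The next algorithm combines the sampling step of \cite{EKKL20} with the hyperbolic sine update of \cite{GHS20}.

\begin{algbox}\label{alg:layer}\textsc{PrivateBoundedEstimator}\\
\textbf{Input:} $A\in[-1,1]^{n\times n}$ and a public number $d\in[h,2n^2h]$.
\begin{enumerate}
\item Set $T:=\lceil d\Lambda^2/h\rceil$, $\lambda:=16h\sqrt T$, $\beta:=1/(C_2\Lambda\sqrt T)$ and $\Theta_0:=0$.
\item For $t=0,\dots,T-1$:
\begin{enumerate}
\item Let $B_t:=\frac dn\sinh(\Theta_t)$, entrywise, and $X_t:=X(\mathcal S(A-B_t)/\lambda)$.
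\item Sample $(y_t,z_t)\sim N(0,X_t)$, with $y_t,z_t\in\R^n$, and set $\Theta_{t+1}:=\Theta_t+\beta y_tz_t^\top$.
\end{enumerate}
\item Return $\hat A:=\frac1T\sum_{t<T}B_t$.
\end{enumerate}
\end{algbox}

\begin{lemma}\label{lem:layer}
Algorithm~\ref{alg:layer} has cost at most $q/(8h^2)$. If all rows and columns of $A$ have $\ell_1$ norm at most $d$, then $\norm{A-\hat A}\le O(\sqrt{dh}\log n)$ with probability $1-n^{-20}$.
\end{lemma}

We prove this lemma in Appendix~\ref{sec:deferred}. We also need to multiply $A$ by a public matrix, for which we use the projection mechanism of \cite{NTZ13}.

\begin{lemma}\label{lem:product}
Let $\Pi\in\R^{n\times n}$ and $d$ be public, with $\row\Pi\le\sqrt\ell$. There is an efficient algorithm on $A\in[-1,1]^{n\times n}$, of cost at most $q/(8h^2)$, with the following guarantee. If all rows of $A$ have $\ell_1$ norm at most $d$, its output satisfies $\row{A\Pi-F}\le O(\sqrt{dh\ell}\log n)$ with probability $1-n^{-20}$.
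\end{lemma}

\begin{proof}
Add independent $N(0,16h^2\ell)$ noise to the entries of $A\Pi$, and project each row onto the convex set $\{\Pi^\top a:\norm a_1\le d\}$. Changing one entry of $A$ changes $A\Pi$ by at most $2\sqrt\ell$ in Frobenius norm, which gives the cost.

Let $v$ be a row of $A\Pi$, let $g$ be its noise and let $\hat v$ be the projection of $v+g$. Since $v$ lies in the convex set,
\[
\norm{\hat v-v}^2\le\ip{g,\hat v-v}\le2d\norm{\Pi g}_\infty .
\]
Each coordinate of $\Pi g$ is Gaussian with standard deviation at most $4h\ell$. A union bound over the $n^2$ coordinates proves the claim.
\end{proof}

\subsection{Matrices with bounded rows and columns}

Next we remove the bound on the entries.

\begin{lemma}\label{lem:rc}
Let $\rho>0$ and $\Pi$ be public, with $\row\Pi\le\sqrt\ell$. There are efficient algorithms $\mathrm{Spec}(R,\rho)$ and $\mathrm{Prod}(R,\Pi,\rho)$, defined for all $R\in\R^{n\times n}$, each of cost at most $q/(4h^2)$. If $\rc R\le\rho$, each of the following holds with probability $1-n^{-19}$:
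\[
\norm{R-\mathrm{Spec}(R,\rho)}\le\Gamma\rho,\qquad\row{R\Pi-\mathrm{Prod}(R,\Pi,\rho)}\le\Gamma\rho\sqrt\ell .
\]
\end{lemma}

\begin{proof}
Let $J:=\lceil\log_2n\rceil$ and $\tau_j:=2^{-j}\rho/\sqrt h$. For $0\le j<J$, let $R_j$ keep the entries of $R$ with absolute value in $(\tau_{j+1},\tau_j]$ and be zero elsewhere. Run Algorithm~\ref{alg:layer} (for $\mathrm{Spec}$) or the algorithm of Lemma~\ref{lem:product} (for $\mathrm{Prod}$) on $R_j/\tau_j$, with $d_j:=2\rho^2/\tau_j^2\in[h,2n^2h]$. Multiply the outputs by $\tau_j$ and add them up.

An arbitrary change of one entry of $R$ affects at most two of the $R_j$, each in one entry. This gives the cost.

Suppose $\rc R\le\rho$. The rows and columns of $R_j/\tau_j$ have $\ell_1$ norm at most $\rho^2/(\tau_{j+1}\tau_j)=d_j$. Since $\tau_j\sqrt{d_j}=\sqrt2\rho$, each $j$ contributes $O(\rho\sqrt h\log n)$ to the first error and $O(\rho\sqrt{h\ell}\log n)$ to the second.

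The discarded part $R':=R-\sum_jR_j$ has rows and columns of $\ell_1$ norm at most $\rho^2/\tau_0+n\tau_J\le2\rho\sqrt h$. Hence $\norm{R'}\le2\rho\sqrt h$ and $\row{R'\Pi}\le2\rho\sqrt{h\ell}$. Summing these bounds proves the lemma if $C$ is large enough.
\end{proof}

\subsection{Matrices close to a flat matrix}

\begin{algbox}\label{alg:main}\textsc{PrivateMatrixEstimator}\\
\textbf{Input:} $M\in\R^{n\times n}$ and public $Z_0,\rho_0$.
\begin{enumerate}
\item For $t=0,\dots,t_1$, with $\rho_t:=2^{-t}\rho_0$:
\begin{enumerate}
\item $Y_t:=Z_t+\mathrm{Spec}(M-Z_t,\rho_t)$.
\item Let $\Pi$ minimize $\norm{Y_t(I-\Pi)}$ subject to $\row\Pi\le\sqrt\ell$ and $\norm{I-\Pi}\le1$.
\item $F:=Z_t\Pi+\mathrm{Prod}(M-Z_t,\Pi,\rho_t)$.
\item Repeat (b) and (c) with $M^\top,Y_t^\top,Z_t^\top$ to obtain $F'$.
\item Let $Z_{t+1}$ minimize $\max\{\row{Z-F},\row{Z^\top-F'}\}$ over $Z\in\R^{n\times n}$.
\end{enumerate}
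\item Let $\hat t\le t_1$ be the largest index such that $\norm{Y_t-Y_{t-1}}\le3\Gamma\rho_t$ for all $1\le t\le\hat t$. Return $Y_{\hat t}$.
\end{enumerate}
\end{algbox}

The programs in (b) and (e) are convex, and $\Pi=0$ is feasible in (b). The next lemma shows that each round halves the radius.

\begin{lemma}\label{lem:halve}
Let $L$ be $\ell$-flat with $\norm{M-L}\le s$. Suppose that $\rc{M-Z_t}\le\rho_t$, that $\rho_t\ge24s$, and that the three calls in round $t$ meet the bounds of Lemma~\ref{lem:rc}. Then $\rc{M-Z_{t+1}}\le\rho_{t+1}$.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ project onto the column space and the row space of $L$. The matrix $Q$ is feasible in step (b) and $L(I-Q)=0$, so $\norm{Y_t(I-\Pi)}\le\norm{Y_t-L}$. Therefore
\[
\norm{L(I-\Pi)}\le2\norm{Y_t-L}\le2(\Gamma\rho_t+s).
\]
Since $L=PL$ and $\row P\le\sqrt\ell$, the rows of $L(I-\Pi)$ have norm at most $2\sqrt\ell(\Gamma\rho_t+s)$. Now write
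\[
M-F=(M-L)(I-\Pi)+L(I-\Pi)+\big((M-Z_t)\Pi-\mathrm{Prod}(M-Z_t,\Pi,\rho_t)\big).
\]
Bounding the three terms and using $\Gamma\sqrt\ell=1/24$, we get
\[
\row{M-F}\le s+2\sqrt\ell(\Gamma\rho_t+s)+\Gamma\rho_t\sqrt\ell\le3s+\rho_t/8\le\rho_t/4 .
\]
In the same way, $\row{M^\top-F'}\le\rho_t/4$. So the minimum in step (e) is at most $\rho_t/4$, and the triangle inequality gives $\rc{M-Z_{t+1}}\le\rho_t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Algorithm~\ref{alg:main} accesses $M$ only through $3(t_1+1)$ calls of cost at most $q/(4h^2)$. Its cost is therefore at most $1/q$.

Let $t^*$ be the first index with $\rho_{t^*}<24s$, or $t_1$ if there is none. We apply Lemmas~\ref{lem:rc} and~\ref{lem:halve} inductively. Except with probability $3(t_1+1)n^{-19}\le n^{-10}$, for all $t\le t^*$ we have $\rc{M-Z_t}\le\rho_t$ and $\norm{M-Y_t}\le\Gamma\rho_t$. On this event $\hat t\ge t^*$, and
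\[
\norm{M-Y_{\hat t}}\le\Gamma\rho_{t^*}+3\Gamma\sum_{t>t^*}\rho_t\le4\Gamma\rho_{t^*}\le4\Gamma\max\{24s,\rho_0n^{-15}\}.\qedhere
\]
\end{proof}

\subsection{Removing the initial radius}

Let $\mathcal G$ be the set of matrices within spectral distance $s$ of an $\ell$-flat matrix. The following is a quantitative form of the principle from \cite{CSPW11} mentioned in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:sparse}
If $M,M'\in\mathcal G$ differ in at most $k\le1/(16\ell)$ entries, then $\fro{M-M'}\le4s\sqrt k$.
\end{lemma}

\begin{proof}
Let $L,L'$ be the corresponding flat matrices. Let $P$ project onto the column space of $L$, and $Q$ onto the row space of $L'$. For $E:=M-M'$ write
\[
E=PE+(I-P)EQ+(I-P)E(I-Q).
\]
The entries of each of the first two terms are at most $\sqrt\ell\norm E$ in absolute value. The last term has spectral norm at most $2s$, because $(I-P)(L-L')(I-Q)=0$. Hence $\fro E\le\sqrt k\,(2\sqrt\ell\fro E+2s)\le\fro E/2+2s\sqrt k$.
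\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For small $c$, every admissible $r$ satisfies $1/n\le r\mu_r(M)/n\le\ell$. Hence $M$ is within distance $\sigma_{r+1}$ of an $\ell$-flat matrix, and $576q\le(24\Gamma)^2\le n$. Part (i) follows from Theorem~\ref{thm:refine} with $Z_0=0$ and the largest admissible $r$.

For part (ii) we find $Z_0$ by Propose--Test--Release \cite{DL09}. Let $f(M)$ be the least number of entries in which $M$ differs from a member of $\mathcal G$, and let $\pi(M)$ be such a member. If $f(M)+\mathrm{Lap}(1/\eps)>q$, set $Z_0:=0$. Otherwise set $Z_0:=\pi(M)+G$, where $G$ has independent $N(0,100s^2q^3)$ entries.

This step is $(2\eps,\delta)$-differentially private. Indeed, let $M,M'$ differ in one entry.
\begin{itemize}
\item If $f(M),f(M')>2q$, then on both inputs $Z_0=0$ except with probability $e^{-\eps q}\le\delta^2$.
\item Otherwise $\pi(M)$ and $\pi(M')$ differ in at most $4q+2\le6q\le1/(16\ell)$ entries. By Lemma~\ref{lem:sparse}, their Frobenius distance is at most $10s\sqrt q$. The two Gaussian distributions thus have R\'enyi divergence at most $1/q$ (they coincide if $s=0$), and the test is $\eps$-differentially private.
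\end{itemize}

Suppose $\sigma_{r+1}\le s$ for an admissible $r$. Then $M\in\mathcal G$, so $Z_0=M+G$ with probability at least $1-\delta^2$. By Markov's inequality, $\fro G\le1000\,nsq^{3/2}\le sn^3$ with probability at least $1-10^{-4}$. If $s=0$ we return $Z_0$. Otherwise we apply Theorem~\ref{thm:refine} with $\rho_0=sn^3$, which gives error at most $96\Gamma s$. The whole algorithm is $(3\eps,2\delta)$-differentially private, so we run it with $\eps/3$ and $\delta/3$.
\end{proof}

\appendix

\section{Deferred proofs}\label{sec:deferred}

We first record two properties of $X(S)$. The second is the stability property of \cite{EKKL20}, in the R\'enyi form also used in \cite{LM26}. We include a proof for completeness.

\begin{lemma}\label{lem:logdet}
Let $S,S'$ be symmetric with zero diagonal, and let $X=X(S)$ and $X'=X(S')$.
\begin{enumerate}
\item[(i)] We have $(SX)_{ii}\ge0$ for all $i$, and $S\preceq I+\diag((SX)_{ii})$.
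\item[(ii)] If $\norm{S'-S}_1\le1/(4q)$, then $D_q(N(0,X')\,\|\,N(0,X))\le2q\norm{S'-S}_1^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is strictly concave on a bounded set and tends to $-\infty$ as $X$ becomes singular. So the maximizer exists and is unique, and by first-order optimality $D:=S+X^{-1}$ is diagonal. We have $D_{ii}=(X^{-1})_{ii}\ge1/X_{ii}=1$, $(SX)_{ii}=D_{ii}-1$ and $S\preceq D$. This proves (i).

For (ii), let $E:=S'-S$. Let $1+u_i$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$, and let $\xi^2:=\sum_iu_i^2$. The matrix $X^{-1}-X'^{-1}-E$ is diagonal, while $X'-X$ has zero diagonal. Hence
\[
\frac{\xi^2}{1+\xi}\le\sum_i\frac{u_i^2}{1+u_i}=\ip{X^{-1}-X'^{-1},X'-X}=\ip{E,X'-X}\le\fro{X^{1/2}EX^{1/2}}\,\xi\le\norm E_1\,\xi .
\]
The last step uses that the columns of $X^{1/2}$ are unit vectors. It follows that $\xi\le2\norm E_1\le1/(2q)$. A direct Gaussian integration gives
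\[
D_q(N(0,X')\,\|\,N(0,X))=-\frac12\sum_i\Big(\log(1+u_i)+\frac{\log(1-(q-1)u_i)}{q-1}\Big).
\]
Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, this is at most $q\xi^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
\emph{Privacy.} The matrices $B_t$ depend only on earlier samples. Changing one entry of $A$ changes $\mathcal S(A-B_t)/\lambda$ by at most $4/\lambda\le1/(4q)$ in $\norm\cdot_1$. By Lemma~\ref{lem:logdet}(ii), the $T$ samples have total cost at most $32qT/\lambda^2=q/(8h^2)$.

\emph{Reduction to single rows.} For $i\in[2n]$, let $c_{t,i}:=(\mathcal S(A-B_t)X_t)_{ii}$. By Lemma~\ref{lem:logdet}(i), $c_{t,i}\ge0$ and $\mathcal S(A-B_t)\preceq\lambda I+\diag(c_{t,i})$. Averaging over $t$ gives
\begin{equation}\label{eq:cert}
\norm{A-\hat A}\le\lambda+\max_{i\in[2n]}\frac1T\sum_{t<T}c_{t,i}.
\end{equation}
Fix $i\le n$, which corresponds to a row, and write $c_t:=c_{t,i}$. Columns are treated in the same way. Define $\omega:=8d\Lambda$ and
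\[
w_t:=\frac dn\sum_j\cosh(\Theta_t)_{ij},\qquad\Phi_t:=w_t-\sum_jA_{ij}(\Theta_t)_{ij},\qquad\zeta_t:=(y_t)_i\sum_j(A-B_t)_{ij}(z_t)_j .
\]

\emph{A good event.} Given the past, $\zeta_t$ has mean $c_t$. It is a product of two centered Gaussians with standard deviations $1$ and at most $d+w_t$. Let $\chi_t:=(c_t-\zeta_t)\mathbf 1[w_t\le\omega]$. By Fact~\ref{fact:prob}, there is an absolute constant $C_3$ such that $u:=1/(C_3\omega\sqrt T)$ satisfies $\E[e^{u\chi_t}\mid\text{past}]\le e^{1/T}$. By Markov's inequality, for each $t'\le T$,
\begin{equation}\label{eq:mart}
\sum_{t<t'}\chi_t\le C_3\,\omega\Lambda\sqrt T
\end{equation}
except with probability $e^{1-\Lambda}$. Since $T\le3n^2\Lambda^2$, a union bound applies if $C_1$ is large. With probability $1-n^{-20}$, \eqref{eq:mart} holds for all $t'$ and all rows and columns, and $\norm{y_tz_t^\top}_{\max}\le\Lambda$ for all $t$. We work on this event.

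\emph{The potential.} For $|v|\le1$ we have $\cosh(\theta+v)\le\cosh\theta+v\sinh\theta+v^2\cosh\theta$. Since $\beta\Lambda\le1$, this gives
\begin{equation}\label{eq:step}
\Phi_{t+1}\le\Phi_t-\beta\zeta_t+\beta^2\Lambda^2w_t .
\end{equation}
We also have $\Phi_t\ge w_t/2-d\Lambda$. Indeed, the entries $\theta$ of row $i$ of $\Theta_t$ with $|\theta|\le\Lambda$ contribute at most $d\Lambda$ to $\sum_jA_{ij}(\Theta_t)_{ij}$. Every other entry satisfies $|\theta|\le e^{|\theta|}/(4n)\le\frac d{2n}\cosh\theta$.

We show by induction that $w_t\le\omega$ for all $t\le T$. Initially $w_0=\Phi_0=d$. Suppose $w_t\le\omega$ for all $t<t'$. Summing \eqref{eq:step} and using \eqref{eq:mart}, we get for large $C_2$
\[
\frac{w_{t'}}2+\beta\sum_{t<t'}c_t\le d+d\Lambda+\Big(\frac{C_3}{C_2}+\frac1{C_2^2}\Big)\omega\le\frac\omega2 .
\]
Since $c_t\ge0$, this gives $w_{t'}\le\omega$ and completes the induction. For $t'=T$ the same inequality gives $\frac1T\sum_{t<T}c_t\le\omega/(\beta T)=O(d\Lambda^2/\sqrt T)$. By \eqref{eq:cert},
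\[
\norm{A-\hat A}\le16h\sqrt T+O(d\Lambda^2/\sqrt T)=O(\Lambda\sqrt{dh}).\qedhere
\]
\end{proof}

\section{Background}

\subsection{Differential privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal A(M)\in\mathcal E]\le e^\eps\Pr[\mathcal A(M')\in\mathcal E]+\delta$ for all adjacent $M,M'$ and all events $\mathcal E$. These parameters add under composition. Adding Laplace noise $\mathrm{Lap}(1/\eps)$ to a function of sensitivity $1$ is $(\eps,0)$-differentially private \cite{DMNS06}. Iterating the definition gives the following.

\begin{fact}[Group privacy]\label{fact:group}
If $M$ and $M'$ are joined by at most $g$ steps between adjacent matrices, then $\Pr[\mathcal A(M)\in\mathcal E]\le e^{g\eps}\Pr[\mathcal A(M')\in\mathcal E]+\delta(e^{g\eps}-1)/\eps$.
\end{fact}

\begin{fact}[\cite{Mir17}]\label{fact:rdp}
Let $D_q(P\|Q):=\frac1{q-1}\log\E_Q(dP/dQ)^q$. Costs add under adaptive composition and do not increase under post-processing. Moreover, $D_q(N(a,\sigma^2I)\|N(b,\sigma^2I))=q\norm{a-b}^2/(2\sigma^2)$. If $D_q(P\|Q)\le x$, then $P(\mathcal E)\le e^{x+\log(1/\delta)/(q-1)}Q(\mathcal E)+\delta$ for every event $\mathcal E$.
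\end{fact}

For our choice of $q$, both $1/q$ and $\log(1/\delta)/(q-1)$ are at most $\eps/2$.

\subsection{Matrices and concentration}

\begin{fact}[Weyl and Wedin, see \cite{SS90}]\label{fact:wedin}
For all $i$, $|\sigma_i(M)-\sigma_i(\hat M)|\le\norm{M-\hat M}$. If $\hat P$ projects onto the top $r$ left singular vectors of $\hat M$, then $\norm{(I-\hat P)U_{(r)}}\le2\norm{M-\hat M}/(\sigma_r(M)-\sigma_{r+1}(M))$. For every rank-$r$ projector $\hat P$, $\norm{(I-\hat P)U_{(r)}}=\norm{\hat P-U_{(r)}U_{(r)}^\top}$.
\end{fact}

\begin{fact}[\cite{MSS18}]\label{fact:mss}
For all $k,d\ge1$ there is an average $A$ of $d$ permutation matrices of size $k$ with $\norm{A-\mathbf 1\mathbf 1^\top/k}\le2/\sqrt d$.
\end{fact}

For $d\ge3$ this follows from the existence of $d$-regular bipartite Ramanujan multigraphs with $k$ vertices on each side. For $d\le2$ it is trivial.

\begin{fact}[{\cite[Theorem 4.4.5 and Section 2.7]{Ver18}}]\label{fact:prob}
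There are absolute constants $K,K'$ with the following properties. A uniformly random matrix in $\{\pm1\}^{m\times r}$ with $r\le m$ has spectral norm at most $K\sqrt m$ with probability at least $0.99$. If $\zeta$ is a product of two centered Gaussians, possibly dependent, with standard deviations at most $1$ and $b$, then $\E e^{u(\E\zeta-\zeta)}\le e^{(K'bu)^2}$ for $|u|\le1/(K'b)$.
\end{fact}

\end{document}
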